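# Sharp Bounds for Separable Reformulations of the Reverse-Polar Optimality Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outer approximation algorithms for canonical reverse-polar problems repeatedly maximize a scalar product $zv$ over two convex subsets of $\mathbb R^n$ coupled by one inequality $dz+ev\le\gamma$. For canonical DC problems the coupling is absent. We determine the cost of removing it when each set is replaced, separately and by an arbitrary rule, with a convex subset of $\mathbb R^N$, and the optimal value must be preserved up to an additive constant. Suppose that $n\ge2$, that the sets contain the origin and lie in a fixed ball, and that the inequality is nonredundant, with $d,e\ne0$ and $\gamma>0$. We prove that an exact reformulation exists if and only if $N\ge n+3$. If moreover $de\neq0$, the least size (product of the radii of the new sets) that allows error $\delta$ has order $\delta^{-2/(n-1)}$, $\delta^{-1/n}$ and $(\log(1/\delta))^{4/(n+1)}$ for $N=n$, $n+1$ and $n+2$, respectively. Semialgebraic reformulations are never exact. For fixed dimension and description complexity they need size of order at least $1/\delta$, and this order is attained with $N=n+1$.

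**Keywords:** *Canonical reverse-polar problems, bilinear programming, separability, lower bounds*

## 1 Introduction

Many nonconvex problems can be written so that all the nonconvexity lies in one constraint. Bigi, Frangioni and Zhang [4, 6] introduced the *Canonical Reverse Polar* problem

$$(CRP)\qquad \min\{\,dx+ew \mid x\in\Omega,\ w\in C^*,\ xw\ge1\,\},$$

where $\Omega$ and the polar set $C^*$ are closed convex subsets of $\mathbb R^n$ containing the origin. The case $e=0$ is the polar form of the canonical DC problem (CDC), which they treated in [5]. Their algorithms test a feasible value $\gamma$ by asking an approximate oracle to estimate $V(S,Q)-1$, where

$$V(S,Q)=\max\{\,zv \mid z\in S,\ v\in Q,\ dz+ev\le\gamma\,\} \tag{1}$$

and $S$, $Q$ are outer approximations of $\Omega$, $C^*$.

When $e=0$, the feasible set of (1) is a Cartesian product. In the language of bilinear programming, (CDC) leads to a separable, or disjoint, program [9], and (CRP) leads to a jointly constrained one [1]. The introduction of [4] identifies this as the only difference between the two oracles, and expects it to have little effect on their practical cost. A direct way to support this expectation would be to turn (1) into a separable problem, treating each of the two sets on its own. This raises two questions.

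**Question 1.1** Can $S$ and $Q$ be replaced separately by sets $X(S),Y(Q)\subseteq\mathbb R^N$, so that the maximum of the scalar product over $X(S)\times Y(Q)$ is $V(S,Q)$ plus a constant? How large must $N$ be?

**Question 1.2** If an error $\delta$ is allowed, how large must the new sets be?

The second question concerns accuracy. If the product of the radii of the new sets is $R$ and they are rescaled to lie in the unit ball, then a tolerance $\delta$ for (1) becomes a tolerance $\delta/R$.

In this work we study both questions for $n\ge2$, sets in a fixed ball, and a nonredundant coupling with $d,e\ne0$ and $\gamma>0$. An exact reformulation exists precisely when $N\ge n+3$ (Theorem 4.1). If also $de\ne0$, the least possible $R$ has the following order as $\delta\to0$ (Theorem 4.2).

| $N$ | $n$ | $n+1$ | $n+2$ | $\ge n+3$ |
|---|---|---|---|---|
| least $R$ | $\delta^{-2/(n-1)}$ | $\delta^{-1/n}$ | $(\log(1/\delta))^{4/(n+1)}$ | $1$ |

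The lower bounds hold for arbitrary maps $X$ and $Y$, which need not be continuous or monotone. They use only polytopes with at most $n+2$ vertices. The upper bounds come from extended formulations whose additional convex constraints do not depend on $S$ and $Q$.

The exact construction uses a Cantor set, and some irregularity is unavoidable. No semialgebraic reformulation is exact in any dimension, and those of fixed dimension and description complexity turn the tolerance $\delta$ into one of order at most $\delta^2$ (Theorem 4.3).

There are familiar approximate ways to remove a coupling constraint: one can enumerate the possible splittings of $\gamma$, expand the splitting in binary digits, or add a quadratic penalty. In each case the number of subproblems, the dimension or the size grows as $\delta\to0$. One can also write $4zv=\|z+v\|^2-\|z-v\|^2$ and obtain a DC problem, but this merges $S$ and $Q$ into one set. We know of no earlier lower bound for Questions 1.1 and 1.2, and of no earlier exact separable reformulation for general convex sets.

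Several of our tools have classical sources. The Cantor set is of the kind used in the examples of Whitney [11] and Kaufman [8], and it gives a one-sided version of Assouad's snowflake embedding [2]. The lower bounds use Minty's parametrization of monotone sets [10]. The counting lemma for $N=n+2$ is a quantitative relative of Bates's endpoint version of Sard's theorem [3] and of Yomdin's entropy estimates [12]; see [13] for recent work on sets of critical values. We prove the forms of these tools that we need.

Section 2 gives the definitions and two estimates of $V$. Section 3 constructs the reformulations. As a by-product, it shows that a compact (CRP) with positive optimal value has the same value function, up to a rescaling of the argument, as a (CDC) in dimension $n+5$. Section 4 proves the matching lower bounds.

## 2 Notations and Properties

We write $zv$ for the scalar product, $\|\cdot\|$ for the Euclidean norm, and $t_+=\max\{t,0\}$. We fix $n\ge2$, nonzero vectors $d,e\in\mathbb R^n$, and numbers $\gamma,\rho>0$. Let $B$ be the closed ball of radius $\rho$ about the origin, and let $\mathcal K$ be the family of compact convex sets $S$ with $0\in S\subseteq B$. The violation of the coupling constraint is

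$$\pi(z,v)=(dz+ev-\gamma)_+ .$$

We choose orthonormal coordinates with $d=(\|d\|,0,\dots,0)$ and write $z=(z_1,\hat z)\in\mathbb R\times\mathbb R^{n-1}$.

The notation $f\lesssim g$ means that $f\le Ag$ for a constant $A>0$, and $f\asymp g$ means that $f\lesssim g\lesssim f$. Unless stated otherwise, constants depend only on $n,N,d,e,\gamma,\rho$.

We assume throughout that the coupling is nonredundant:

$$zv>0\ \text{ and }\ dz+ev>\gamma\quad\text{for some } z,v\in B. \tag{2}$$

**Remark 2.1** If (2) fails, the coupling constraint can be deleted from (1) without changing $V$ on $\mathcal K\times\mathcal K$. If $d=0$ or $e=0$, it can be absorbed into one of the two sets. In these cases (1) is already separable in dimension $n$.

### 2.1 Separable Reformulations

**Definition 2.1** A *separable reformulation* of dimension $N$ and error $\delta\ge0$ consists of a number $c$ and two maps $X,Y$ from $\mathcal K$ to the nonempty compact convex subsets of $\mathbb R^N$, such that

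$$\big|\max\{pq\mid p\in X(S),\ q\in Y(Q)\}-c-V(S,Q)\big|\le\delta\qquad\text{for all } S,Q\in\mathcal K. \tag{3}$$

It is *exact* if $\delta=0$. Its *size* is the supremum, possibly infinite, of $\|p\|\|q\|$ over all $S,Q\in\mathcal K$, $p\in X(S)$ and $q\in Y(Q)$. The infimum of the sizes for given $N$ and $\delta$ is denoted by $R_N(\delta)$.

The maps and the number $c$ may depend in any way on $\delta$ and on the fixed data. The dimension can always be increased by appending zero coordinates. Two special kinds of reformulation will be considered.

A reformulation is a *lifting* if there are compact convex sets $K,L\subseteq B\times\mathbb R^N$ with

$$X(S)=\{p\mid (z,p)\in K\text{ for some }z\in S\},\qquad Y(Q)=\{q\mid (v,q)\in L\text{ for some }v\in Q\}. \tag{4}$$

A reformulation is *semialgebraic of format $D$* if the set

$$\{(u^1,\dots,u^{n+2},p)\mid S=\operatorname{conv}\{u^1,\dots,u^{n+2}\}\in\mathcal K,\ p\in X(S)\}$$

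and the analogous set for $Y$ are Boolean combinations of at most $D$ polynomial inequalities of degree at most $D$. The coefficients may be arbitrary real numbers. By the Tarski–Seidenberg theorem, this covers every lifting with semialgebraic $K$ and $L$. In particular it covers those given by linear, second-order cone or semidefinite constraints.

### 2.2 Properties of the Optimal Value

Restoring feasibility costs at most a multiple of the violation.

**Lemma 2.1** *Let $z,v\in B$ and $\lambda=\gamma/(\gamma+\pi(z,v))$. Then $\pi(\lambda z,\lambda v)=0$ and*

$$(\lambda z)(\lambda v)\ge zv-\frac{2\rho^2}{\gamma}\,\pi(z,v).$$

*Proof:* The first claim is immediate. For the second, $(1-\lambda^2)zv\le2(1-\lambda)\rho^2\le2\rho^2\pi(z,v)/\gamma$. $\boxdot$

For suitable polytopes it also costs at least a multiple of the violation. Consider

$$\mathcal M=\{(z,v)\in\operatorname{int}B\times\operatorname{int}B\mid zv>0,\ dz+ev=\gamma\}.$$

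This set is relatively open in a hyperplane. It is nonempty, since the pair in (2) can be scaled down.

Given $(\bar z,\bar v)\in\mathcal M$, put $\omega=\bar z\bar v/2$. Choose neighbourhoods $U,U'\subseteq B$ of $\bar z,\bar v$ such that $zv\ge\omega$ on $U\times U'$. Choose a simplex $P$ that has the origin in its interior and lies in the ball of radius $\omega/(2\rho)$ about it. The *test sets* are

$$T(z)=\operatorname{conv}(P\cup\{z\})\in\mathcal K,\qquad z\in B.$$

**Lemma 2.2** *Let $\kappa=\omega/(16\rho(\|d\|+\|e\|))$. For all $z\in U$ and $v\in U'$,*

$$V(T(z),T(v))\le zv-4\kappa\,\pi(z,v),$$

*with equality if $\pi(z,v)=0$.*

*Proof:* Let $z'=\alpha z+(1-\alpha)b$ and $v'=\beta v+(1-\beta)b'$, where $b,b'\in P$ and $\alpha,\beta\in[0,1]$. Then

$$z'v'\le\alpha\beta\,zv+(1-\alpha\beta)\,\omega/2\le zv-(1-\alpha\beta)\,\omega/2 .$$

If $dz'+ev'\le\gamma$, we also have

$$\pi(z,v)\le\|d\|\|z-z'\|+\|e\|\|v-v'\|\le2\rho(\|d\|+\|e\|)(1-\alpha\beta).$$

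These two estimates give the inequality. If $\pi(z,v)=0$, the pair $(z,v)$ is itself feasible. $\boxdot$

## 3 Construction of Reformulations

We let the $v$-side guess a point $z'$ with $dz'+ev\le\gamma$, and we make the scalar product penalize a wrong guess. Scalar products naturally produce squared distances, whereas Lemma 2.1 calls for a penalty linear in $|z_1-z_1'|$. We therefore begin by placing an interval in $\mathbb R^k$ so that squared distances dominate the original distances.

**Lemma 3.1** *Let $k\in\{0,1,2,3\}$. Let $0<\eta\le1/4$ if $k\le2$, and $\eta=0$ if $k=3$. Put*

$$\ell=\eta,\qquad \ell=\sqrt\eta,\qquad \ell=\lceil\log_4(1/\eta)\rceil^{-2},\qquad \ell=1/16$$

*for $k=0,1,2,3$, respectively. There is a map $\psi:[0,\ell)\to[0,1]^k$ such that*

$$\|\psi(t)-\psi(t')\|^2\ge|t-t'|-\eta\qquad\text{for all } t,t'.$$

*Proof:* The case $k=0$ is trivial. For $k=1$, take $\psi(t)=t/\sqrt\eta$.

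Let $J=\lceil\log_4(1/\eta)\rceil$ if $k=2$, and $J=\infty$ if $k=3$. Define

$$s_j=\sum_{j\le i<J}2^{i-j}2^{-ki/2},\qquad\text{so that}\qquad s_j-2s_{j+1}=2^{-kj/2}\quad(0\le j<J).$$

Then $s_0=J$ for $k=2$, and $s_0<4$ for $k=3$. For each $t\in[0,1)$ fix an expansion $t=\sum_{j\ge0}t_j2^{-k(j+1)}$ in base $2^k$. Let $b$ be a bijection from the set of digits to $\{0,1\}^k$, and set

$$\psi_0(t)=\sum_{0\le j<J}(s_j-s_{j+1})\,b(t_j).$$

The part of this sum starting at index $j$ lies in $[0,s_j]^k$.

Suppose that the expansions of $t$ and $t'$ first differ at an index $j<J$. Then $|t-t'|\le2^{-kj}$, while some coordinate of $\psi_0(t)-\psi_0(t')$ has modulus at least $s_j-2s_{j+1}=2^{-kj/2}$. If there is no such index, then $|t-t'|\le2^{-kJ}$, where $2^{-\infty}=0$. In both cases

$$\|\psi_0(t)-\psi_0(t')\|^2\ge|t-t'|-2^{-kJ}.$$

It remains to take $\psi(t)=\sqrt\ell\,\psi_0(t/\ell)$. $\boxdot$

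The next proposition does not use (2), and it also holds for $\gamma=0$.

**Proposition 3.1** *Let $k,\eta,\ell$ be as in Lemma 3.1, and let $N=n+k$, $M>0$ and $M_1=\rho+M\|d\|$. There are $c>0$ and compact convex sets $K,L\subseteq B\times\mathbb R^N$, both containing $B\times\{0\}$, with the following properties.*

*(i) For all $(z,p)\in K$ and $(v,q)\in L$, we have $pq\le c+zv-M\pi(z,v)+M_1\eta$.*

*(ii) If $z,v\in B$ and $\pi(z,v)=0$, there are $p,q$ with $(z,p)\in K$, $(v,q)\in L$ and $pq=c+zv$.*

*(iii) For all $(z,p)\in K$ and $(v,q)\in L$, we have $\|p\|\|q\|\lesssim\ell^{-2/(N-1)}$, where the constant also depends on $M$.*

*Proof:* Let $m=\lfloor2\rho/\ell\rfloor+1$. Choose distinct points $o_0,\dots,o_{m-1}$ of the lattice $(2\rho+3)\mathbb Z^{N-1}$ with $\|o_i\|\lesssim m^{1/(N-1)}$. For $z\in B$, write $z_1=-\rho+i\ell+t$ with $i\in\{0,\dots,m-1\}$ and $t\in[0,\ell)$. Call $i$ the *block* of $z$, and define

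$$a(z)=o_i+(\hat z,\psi(t))\in\mathbb R^{N-1}.$$

Choose $H\ge1$ such that $\|a(z)\|^2\le H$ on $B$ and $H\lesssim\ell^{-2/(N-1)}$.

For $z,z',v\in B$, write $a=a(z)$, $a'=a(z')$ and $y=(\hat v,0)\in\mathbb R^{N-1}$. We claim that every $\mu\ge\mu_0=(2\rho+1)M_1$ satisfies

$$z'v+y(a-a')-\mu\|a-a'\|^2\le zv-M|dz-dz'|+M_1\eta. \tag{5}$$

If $z$ and $z'$ have the same block, then

$$z'v+y(a-a')=zv+v_1(z_1'-z_1)\le zv+\rho|z_1-z_1'|,$$

and Lemma 3.1 gives $\mu\|a-a'\|^2\ge M_1(|z_1-z_1'|-\eta)$. This proves (5) in that case. If the blocks differ, then $\|a-a'\|\ge1$. The left side of (5) is then at most $\rho^2+\rho-\mu$, and the right side is at least $-\rho^2-2\rho M\|d\|$. The claim follows from the choice of $\mu_0$.

We now express the left side of (5) through a scalar product. Set

$$c=\big(2\mu_0+\rho^2+\rho+M\rho(\|d\|+\|e\|)\big)H,\qquad \mu=\mu(z',v)=\frac{c+z'v-ya'}{H+\|a'\|^2}.$$

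Then $\mu_0\le\mu\lesssim1$. The vectors

$$p(z)=\Big(a,\ \frac{H-\|a\|^2}{\sqrt H}\Big),\qquad q(z',v)=\big(y+2\mu a',\ \mu\sqrt H\big)$$

belong to $\mathbb R^N$, have norms $\lesssim\sqrt H$, and satisfy

$$p(z)\,q(z',v)=c+z'v+y(a-a')-\mu\|a-a'\|^2. \tag{6}$$

Let $K$ be the closed convex hull of $B\times\{0\}$ and the points $(z,p(z))$ with $z\in B$. Let $L$ be the closed convex hull of $B\times\{0\}$ and the points $(v,q(z',v))$ with $z',v\in B$ and $dz'+ev\le\gamma$. Property (iii) is clear, and (ii) follows from (6) with $z'=z$.

Property (i) holds for the generating points. If $p=0$ or $q=0$, it follows from the choice of $c$. Otherwise it follows from (5), (6) and $\pi(z,v)\le|dz-dz'|$. Finally, the function $pq-zv+M\pi(z,v)$ is continuous, convex in $(z,p)$ for fixed $(v,q)$, and convex in $(v,q)$ for fixed $(z,p)$. Hence (i) extends to the two closed convex hulls, one at a time. $\boxdot$

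**Theorem 3.1** *There is an exact lifting of dimension $n+3$. Moreover, for every sufficiently small $\delta>0$ there are:*

*(a) liftings with error $\delta$ and dimensions $n$, $n+1$, $n+2$, whose sizes are respectively*

$$\lesssim\delta^{-2/(n-1)},\qquad \lesssim\delta^{-1/n},\qquad \lesssim(\log(1/\delta))^{4/(n+1)};$$

*(b) a semialgebraic lifting with error $\delta$, dimension $n+1$ and size $\lesssim1/\delta$, whose format depends only on $n$.*

*Proof:* Apply Proposition 3.1 with $M=2\rho^2/\gamma$ and $\eta=\delta/M_1$, taking $\delta=0$ when $k=3$. Define $X$ and $Y$ by (4). Properties (i) and (ii), together with Lemma 2.1, give

$$c+V(S,Q)\le\max\{pq\mid p\in X(S),\ q\in Y(Q)\}\le c+V(S,Q)+\delta .$$

The sizes in (a) follow from (iii).

For (b), repeat the construction with a single block, with $a(z)=(\hat z,z_1/\sqrt\eta)$ and $H=1+\rho^2+\rho^2/\eta$. Only the first case in the proof of (5) occurs, and it is unchanged. The sets $K$ and $L$ are now defined by fixed first-order formulas over the reals, with the data and $\eta$ as parameters; convex hulls are expressed through Carathéodory's theorem. Quantifier elimination gives a format depending only on $n$. $\boxdot$

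**Remark 3.1** For the exact lifting, the separable problem

$$\max\{\,pq-c-1\mid z\in S,\ (z,p)\in K;\ \ v\in Q,\ (v,q)\in L\,\}$$

has optimal value $V(S,Q)-1$. By (i) and Lemma 2.1, scaling any of its feasible solutions gives a feasible pair for (1) whose value $zv-1$ is at least as large. Thus both upper bounds and approximate maximizers carry over, and one approximate solution of this problem implements one call of the oracle of [4] with the same tolerances.

The construction also applies to (CRP) itself. Following [4], let $\phi(\delta)$ be the optimal value of (CRP) when the last constraint is replaced by $xw\ge1+\delta$.

**Corollary 3.1** *Suppose that $\Omega,C^*\in\mathcal K$ and $\phi(0)\ge\gamma_0>0$. There are $c>0$ and a problem (CDC) in $\mathbb R^{n+5}$ whose value function $\phi'$ satisfies*

$$\phi'\big(\delta/(c+1)\big)=\phi(\delta)\qquad\text{for all }\delta\ge0.$$

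*For fixed $d,e,\rho,\gamma_0$, one of its two convex sets depends only on $\Omega$, and the other only on $C^*$.*

*Proof:* Apply Proposition 3.1 in $\mathbb R^{n+1}$ with $k=3$ and $M=2\rho^2/\gamma_0$, replacing $d$, $e$, $\gamma$ and the radius of $B$ by $(0,-1)$, $(e,0)$, $0$ and $\rho(1+\|e\|)$. The violation of the pair $((x,\tau),(w,0))$ is then $\pi=(ew-\tau)_+$. Define

$$\Omega'=\{(p,\ dx+\tau)\mid x\in\Omega,\ |\tau|\le\rho\|e\|,\ ((x,\tau),p)\in K\},$$

$$\Gamma'=\{(q,0)/(c+1)\mid w\in C^*,\ ((w,0),q)\in L\}.$$

These are compact convex sets containing the origin, so $\Gamma'$ is a polar set. The new problem minimizes the last coordinate of $x'\in\Omega'$ subject to $w'\in\Gamma'$ and $x'w'\ge1$. Its constraint at level $\delta/(c+1)$ reads $pq\ge c+1+\delta$.

Taking $\tau=ew$ in (ii) gives $\phi'(\delta/(c+1))\le\phi(\delta)$. Conversely, if $pq\ge c+1+\delta$, then (i) gives $xw\ge1+\delta+M\pi$. In particular $dx+ew\ge\gamma_0$. For $\lambda=\sqrt{(1+\delta)/(xw)}$ we have

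$$1-\lambda\ge\frac{1-\lambda^2}{2}\ge\frac{M\pi}{2\rho^2}=\frac{\pi}{\gamma_0}.$$

Therefore $\phi(\delta)\le\lambda(dx+ew)\le dx+ew-\pi\le dx+\tau$. $\boxdot$

## 4 Lower Bounds

The lower bounds are governed by the quantity

$$\Delta(z,z')=|z_1-z_1'|+\|\hat z-\hat z'\|^2 .$$

A cube of $\mathbb R^n$ contains about $\delta^{-(n+1)/2}$ points with mutual $\Delta$ at least $\delta$, so it has dimension $n+1$ for the metric $\sqrt\Delta$. We show that a reformulation places pieces of such a cube in $\mathbb R^{N-1}$, with a lower bound on distances. A volume comparison then handles $N\le n+1$, and a finer count handles $N=n+2$.

### 4.1 A Family of Test Problems

**Lemma 4.1** *Consider a separable reformulation with error $\delta\ge0$. There are a cube $Z\subseteq B$ with edges parallel to the axes, a number $\sigma>0$, and vectors $p_z,q_z\in\mathbb R^N$ for $z\in Z$, such that*

$$(p_z-p_{z'})\,q_z\ge\sigma\Delta(z,z')-4\delta\qquad\text{for all } z,z'\in Z. \tag{7}$$

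*Each $q_z$ belongs to some $Y(Q)$, and each $p_z$ is a point of some $X(S)$ multiplied by a factor in $[1/2,2]$. If $de\ne0$, then $\sigma$ and the side of $Z$ are positive constants independent of the reformulation. If $de=0$, they may depend on $c$.*

*Proof:* We first choose a base point. Neither $zv$ nor $(dz)(ev)$ is constant on the hyperplane $dz+ev=\gamma$. For the former, a nondegenerate quadratic form on $\mathbb R^{2n}$ cannot vanish on a subspace of dimension $2n-1>n$. The latter equals $dz(\gamma-dz)$, and $dz$ takes every real value on the hyperplane.

We can therefore fix three points of $\mathcal M$ at which each of these two polynomials takes three different values. Let $2\theta>0$ be the smallest gap between two such values of the same polynomial. Whatever $c$ is, each of the inequalities

$$|c+\bar z\bar v|\ge\theta,\qquad |c\,(de)+(d\bar z)(e\bar v)|\ge\theta \tag{8}$$

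fails at no more than one of the three points. Let $(\bar z,\bar v)$ be one at which both hold. The second inequality implies

$$|c\,(de)+(d\bar z)(e\bar v)|\ge\theta'(1+|c|) \tag{9}$$

for some $\theta'>0$, which can be chosen independently of $c$ if $de\ne0$. Take $U,U',T,\kappa$ from Section 2.2 for this base point.

Next we associate a vector $v_z$ with each $z$ near $\bar z$. Put

$$g=\bar v-2\kappa d,\qquad h(u)=c+2\kappa\,d\bar z+gu+\|u-\bar z\|^2,$$

so that $h(\bar z)=c+\bar z\bar v$. The function $u\mapsto h(u)-\|u-z\|^2$ is affine. We look for $v_z\in\mathbb R^n$ and $\mu_z,\nu_z\in\mathbb R$ such that $dz+ev_z=\gamma$ and

$$c+uv_z=\mu_z\big(h(u)-\|u-z\|^2\big)+\nu_z\,(du-dz)\qquad\text{for all } u\in\mathbb R^n. \tag{10}$$

Comparing linear terms gives $v_z=\mu_z(g+2(z-\bar z))+\nu_zd$. The remaining requirements form the linear system

$$\begin{aligned}\big(c+2\kappa\,d\bar z+\|\bar z\|^2-\|z\|^2\big)\,\mu_z-(dz)\,\nu_z&=c,\\ \big(eg+2e(z-\bar z)\big)\,\mu_z+(de)\,\nu_z&=\gamma-dz.\end{aligned}$$

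At $z=\bar z$ its determinant is $c\,(de)+(d\bar z)(e\bar v)$, and its solution is $(1,2\kappa)$, which gives $v_{\bar z}=\bar v$.

Divide the first equation by $1+|c|$. All coefficients and right-hand sides are then bounded and Lipschitz in $z\in B$, uniformly in $c$. By (9), the determinant at $\bar z$ has modulus at least $\theta'$. The Lipschitz constant of $h$ on $B$ is also independent of $c$. Hence Cramer's rule and (8) give a cube $Z\subseteq U$ centred at $\bar z$, with side as in the statement, on which

$$v_z\in U',\qquad \mu_z\ge\tfrac12,\qquad \kappa\le\nu_z\le3\kappa,\qquad \lambda_z:=\frac{h(\bar z)}{h(z)}\in[\tfrac12,2].$$

Finally, let $(\tilde p_z,q_z)$ maximize the scalar product over $X(T(z))\times Y(T(v_z))$. By (3), Lemma 2.2 and (10),

$$\tilde p_zq_z\ge c+zv_z-\delta=\mu_zh(z)-\delta .$$

Since $\pi(z',v_z)=(dz'-dz)_+$, the same three facts give

$$\begin{aligned}\tilde p_{z'}q_z&\le c+z'v_z-4\kappa(dz'-dz)_++\delta\\ &\le\mu_zh(z')-\tfrac12\|z'-z\|^2-\kappa|dz'-dz|+\delta .\end{aligned}$$

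Set $p_z=\lambda_z\tilde p_z$. Multiply the two inequalities by $\lambda_z$ and $\lambda_{z'}$, respectively, and subtract. The terms $\mu_zh(\bar z)$ cancel, and (7) follows for any $\sigma\le\min\{1/4,\kappa\|d\|/2\}$. As there are only three base points, $\sigma$ and the side of $Z$ can be chosen to serve for all of them. $\boxdot$

Inequality (7) says that $q_z$ is approximately normal at $p_z$ to the convex hull of the points $p_{z'}$. This allows us to remove one dimension.

**Lemma 4.2** *In the setting of Lemma 4.1, let $G\subseteq Z$ satisfy $\Delta(z,z')\ge8\delta/\sigma$ for distinct $z,z'\in G$. Suppose that $\|p_z\|\le\alpha$ and $\|q_z\|\le\beta$ on $G$, where $\alpha,\beta>0$. Then $G$ can be split into at most $2N$ parts, on each of which there is a map $z\mapsto a_z\in[0,1]^{N-1}$ with*

$$\Delta(z,z')\le\Lambda\|a_z-a_{z'}\|^2,\qquad \Lambda=4\alpha\beta/\sigma. \tag{11}$$

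*Proof:* We may assume that $G$ has at least two points. For distinct points, (7) gives $(p_z-p_{z'})q_z\ge\sigma\Delta(z,z')/2>0$, so $q_z\neq0$. Split $G$ according to the index and the sign of a coordinate of $q_z$ of largest modulus.

Within one part, apply the same signed permutation of coordinates to all $p_z$ and $q_z$, so that this coordinate is the last one and is positive. Write

$$q_z=\beta_z(y_z,1),\qquad p_z=\alpha(u_z,r_z),$$

with $0<\beta_z\le\beta$ and $u_z,y_z\in[-1,1]^{N-1}$. Then

$$(u_z-u_{z'})y_z+r_z-r_{z'}\ge\frac{\sigma\Delta(z,z')}{2\alpha\beta}.$$

Adding the same inequality with $z$ and $z'$ exchanged gives $(u_z-u_{z'})(y_z-y_{z'})\ge\sigma\Delta(z,z')/(\alpha\beta)$. Since $\|u+y\|^2\ge4uy$ for all vectors $u,y$, the map $a_z=(u_z+y_z+(2,\dots,2))/4$ satisfies (11). $\boxdot$

### 4.2 A Counting Lemma

For an integer $J\ge1$, a *$J$-configuration* is a set $E\subseteq[0,1]^{n+1}$ together with a map $z:E\to\mathbb R^n$ such that

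$$4^{-J}\le\Delta(z(a),z(a'))\le\|a-a'\|^2\qquad\text{for all distinct } a,a'\in E. \tag{12}$$

Its points are $2^{-J}$-separated, so $|E|\lesssim2^{(n+1)J}$. We need the following improvement.

**Lemma 4.3** *Every $J$-configuration satisfies $|E|\lesssim2^{(n+1)J}/J^2$, with a constant depending only on $n$.*

*Proof:* Put $m=n+1$, and let $2^{mJ}\Phi(J)$ be the largest cardinality of a $J$-configuration. The part of an $(I+J)$-configuration that lies in a cube of side $2^{-I}$ becomes a $J$-configuration after a translation and a rescaling: multiply $a$ and $\hat z$ by $2^I$, and $z_1$ by $4^I$. In particular, $\Phi$ is nonincreasing.

We will show that there are $A$ and $J_0$, depending only on $n$, such that

$$\Phi(2J)\le\tfrac18\Phi(J)+A/J^2\qquad\text{for all } J\ge J_0. \tag{13}$$

This gives $(2J)^2\Phi(2J)\le\frac12J^2\Phi(J)+4A$. Hence $J^2\Phi(J)$ is bounded along $J=2^iJ_0$, and the lemma follows by monotonicity.

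*Step 1: extending the first coordinate.* Let $E$ be a nonempty $2J$-configuration. For $b\in\mathbb R^m$ define

$$u(b)=\operatorname{dist}(b,E),\qquad F(b)=\min_{a\in E}\{z_1(a)+2\|b-a\|^2\}.$$

By (12), $F=z_1$ on $E$. Suppose that $a$ attains the minimum at $b$, and put $t=\|b-a\|$. Comparing $a$ with a point of $E$ nearest to $b$, and using (12), we get

$$2t^2\le2u(b)^2+(t+u(b))^2,$$

so $t\le3u(b)$. Along any segment, $F$ is continuous and piecewise quadratic, and its derivative with respect to arc length has modulus at most $4t\le12u$. Thus

$$|F(b)-F(b')|\le12\int_{[b,b']}u . \tag{14}$$

*Step 2: choosing a scale.* Consider the numbers $r=2^{-j}$ with integer $j\in[J/3,2J/3]$. For $J\ge12$ there are at least $J/4$ of them. Let $w_r$ equal $u$ where $u\le r$, and $0$ elsewhere. Since $\sum_rw_r/r\le2$ at every point, one of these numbers satisfies

$$\int_{[0,1]^m}w_r\le8r/J. \tag{15}$$

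Fix this $r$. Let $\theta=1/(256\sqrt m\,2^m)$, and let $\ell$ be the power of two with $\theta Jr/2<\ell\le\theta Jr$. If $J_0$ is large enough, then

$$\sqrt m\,2^{-J}\le r/2,\qquad r\le\ell\le1.$$

Divide $[0,1]^m$ into *large* cubes of side $\ell$, and divide these into *small* cubes of side $2^{-J}$.

*Step 3: discarding a small volume.* For $b,b'$ in a large cube $W$, put $I(b,b')=\int_{[b,b']}w_r$. We have

$$\int_W\int_WI(b,b')\,\mathrm db\,\mathrm db'\le\sqrt m\,\ell\cdot2^m\ell^m\int_Ww_r .$$

To see this, parametrize the segment by $(1-t)b+tb'$. Change variables in $b$ when $t\le1/2$, and in $b'$ otherwise; the Jacobian is at least $2^{-m}$.

Consequently there is a point $b_W\in W$ with

$$\int_WI(b,b_W)\,\mathrm db\le\sqrt m\,2^m\ell\int_Ww_r .$$

Call $b\in W$ *good* if $I(b,b_W)<r^2/4$. By Markov's inequality and (15), the points that are not good have total volume at most

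$$\frac{4}{r^2}\cdot\sqrt m\,2^m\ell\cdot\frac{8r}{J}\le\frac18 .$$

Thus at most $2^{mJ}/8$ small cubes contain no good point. By rescaling, each of them contains at most $2^{mJ}\Phi(J)$ points of $E$. Together they contain at most $2^{2mJ}\Phi(J)/8$ points of $E$.

*Step 4: counting the remaining points.* Let $a\in E$ lie in a small cube of $W$ that contains a good point $b$. Then $u(b)\le\|a-b\|\le r/2$.

We claim that $u\le r$ on $[b,b_W]$. Otherwise, since $u$ is 1-Lipschitz, this segment would contain a piece of length at least $r/2$ on which $r/2\le u\le r$. That would give $I(b,b_W)\ge r^2/4$, contrary to $b$ being good.

Now (14) gives $|F(b)-F(b_W)|\le3r^2$. It also gives $|F(a)-F(b)|\le3r^2$, since $u\le r/2$ on $[a,b]$. Hence

$$|z_1(a)-F(b_W)|\le6r^2 .$$

For all such $a$ in $W$, the values $z_1(a)$ therefore lie in one interval of length $12r^2$. By (12), the vectors $\hat z(a)$ lie in a set of diameter at most $\sqrt m\,\ell$. The lower bound in (12), with $2J$ in place of $J$, shows that a box with first side $16^{-J}/3$ and other sides $4^{-J}/\sqrt{2n}$ contains $z(a)$ for at most one $a$. The number of these points in $W$ is thus $\lesssim r^216^J(\ell\,4^J)^{n-1}$.

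Summing over the $\ell^{-(n+1)}$ large cubes, we obtain a total of

$$\lesssim2^{2mJ}(r/\ell)^2\lesssim2^{2mJ}/J^2 .$$

Together with Step 3, this proves (13). $\boxdot$

### 4.3 Arbitrary Reformulations

**Theorem 4.1** *Let $n\ge2$, $d,e\ne0$ and $\gamma>0$, and suppose that (2) holds. An exact separable reformulation of dimension $N$ exists if and only if $N\ge n+3$. The necessity holds even if infinite size is allowed.*

*Proof:* Sufficiency follows from Theorem 3.1. For necessity, assume by contradiction that there is an exact reformulation with $N=n+2$, and apply Lemma 4.1.

The cube $Z$ is the union of the sets $\{z\in Z\mid\|p_z\|\le i,\ \|q_z\|\le i\}$ for $i=1,2,\dots$. By Lemma 4.2, it is therefore a countable union of sets $G$, on each of which (11) holds for some $\Lambda$ and some map into $[0,1]^{n+1}$.

Fix one such $G$ and an integer $J\ge1$. Any subset of $G$ whose distinct points satisfy $\Delta\ge\Lambda4^{-J}$ yields a $J$-configuration, through the map

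$$a_z\mapsto\big(z_1/\Lambda,\ \hat z/\sqrt\Lambda\big). \tag{16}$$

By Lemma 4.3, a maximal subset of this kind has $\lesssim2^{(n+1)J}/J^2$ points $z'$. The corresponding sets $\{z\mid\Delta(z,z')<\Lambda4^{-J}\}$ cover $G$, and each has volume $\lesssim\Lambda^{(n+1)/2}2^{-(n+1)J}$.

The outer Lebesgue measure of $G$ is thus $\lesssim\Lambda^{(n+1)/2}/J^2$ for every $J$, so it is zero. Hence the cube $Z$ is a countable union of null sets, a contradiction. $\boxdot$

**Theorem 4.2** *Suppose, in addition, that $de\ne0$. For all sufficiently small $\delta>0$,*

$$R_N(\delta)\asymp\begin{cases}\delta^{-2/(n-1)}&\text{if } N=n,\\ \delta^{-1/n}&\text{if } N=n+1,\\ (\log(1/\delta))^{4/(n+1)}&\text{if } N=n+2,\\ 1&\text{if } N\ge n+3.\end{cases}$$

*Proof:* The upper bounds follow from Theorem 3.1. Consider a reformulation with small error $\delta$ and finite size $R$. The function $V$ takes both the value $0$ and a fixed positive value, while the maximum in (3) lies in $[-R,R]$. Hence $R\gtrsim1$, which settles the last case.

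Apply Lemma 4.1 and put $\eta=8\delta/\sigma$. Let $G$ be a grid in $Z$ with step $\eta$ in the first coordinate and step $\sqrt\eta$ in the others. Then $|G|\gtrsim\delta^{-(n+1)/2}$, and Lemma 4.2 applies with $\alpha\beta=2R$, that is, with $\Lambda=8R/\sigma$.

Let $G'$ be the largest of the resulting parts. By (11), the points $a_z$ with $z\in G'$ are $\sqrt{\delta/R}$-separated in $[0,1]^{N-1}$. Comparing volumes gives

$$\delta^{-(n+1)/2}\lesssim|G'|\lesssim(R/\delta)^{(N-1)/2},$$

and therefore $R\gtrsim\delta^{1-(n+1)/(N-1)}$. This is the required bound for $N=n$ and $N=n+1$.

For $N=n+2$, let $J=\lceil\log_4(R/\delta)\rceil$, so that $J\gtrsim\log(1/\delta)$. Since $\eta/\Lambda=\delta/R\ge4^{-J}$, the map (16) on $G'$ defines a $J$-configuration. Lemma 4.3 gives

$$\delta^{-(n+1)/2}\lesssim|G'|\lesssim\frac{(R/\delta)^{(n+1)/2}}{J^2}.$$

Hence $R\gtrsim J^{4/(n+1)}\gtrsim(\log(1/\delta))^{4/(n+1)}$. $\boxdot$

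### 4.4 Semialgebraic Reformulations

We use two standard facts [7, Chapters 2, 3 and 7]. First, a semialgebraic function of one variable is continuously differentiable outside a finite set. Second, its domain splits into finitely many points and intervals on which it is monotone, and the number of pieces is bounded in terms of the number and degrees of the polynomials describing its graph.

**Theorem 4.3** *Let $n\ge2$, $d,e\ne0$ and $\gamma>0$, and suppose that (2) holds.*

*(a) No semialgebraic reformulation, of any dimension, is exact.*

*(b) For fixed $N$ and $D$ and sufficiently small $\delta>0$, every semialgebraic reformulation of dimension $N$, format $D$ and error $\delta$ has size $\gtrsim1/\delta$, where the constant also depends on $D$. This order is attained with $N=n+1$ and a format depending only on $n$.*

*Proof:* Fix $(\bar z,\bar v)\in\mathcal M$, and take $U,U',T,\kappa$ from Section 2.2. Put

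$$z_t=\bar z+t\,d/\|d\|^2,\qquad v_t=\bar v-t\,e/\|e\|^2,\qquad 0\le t\le t_0,$$

where $0<t_0\le2\kappa\|d\|\|e\|$ is small enough that $z_t\in U$ and $v_t\in U'$. Then $\pi(z_t,v_{t'})=(t-t')_+$.

Let $(p_t,q_t)$ be the lexicographically smallest maximizer of the scalar product over $X(T(z_t))\times Y(T(v_t))$. By quantifier elimination, $t\mapsto(p_t,q_t)$ is semialgebraic, with a description bounded in terms of $n$, $N$ and $D$. Applying (3) and Lemma 2.2 to the four products gives

$$\begin{aligned}(p_t-p_{t'})(q_t-q_{t'})&\ge(z_t-z_{t'})(v_t-v_{t'})+4\kappa|t-t'|-4\delta\\ &\ge2\kappa|t-t'|-4\delta .\end{aligned} \tag{17}$$

On some nondegenerate compact subinterval the map is continuously differentiable, so the left side of (17) is at most a multiple of $|t-t'|^2$ there. This is impossible if $\delta=0$, which proves (a).

For (b), let the size $R$ be finite. It is positive for small $\delta$, by (17). Multiplying $X$ and $Y$ by reciprocal positive factors, we may assume that $\|p_t\|,\|q_t\|\le\sqrt R$. Each coordinate has a bounded number of monotone pieces, so both curves have total variation $\lesssim\sqrt R$.

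Now take a grid of step $4\delta/\kappa$ in $[0,t_0]$. For consecutive points $t,t'$, the right side of (17) equals $4\delta$, and hence

$$\|p_t-p_{t'}\|+\|q_t-q_{t'}\|\ge4\sqrt\delta .$$

There are $\gtrsim1/\delta$ such pairs. Summing gives $\sqrt R\gtrsim\delta^{-1/2}$, as required. The last assertion is Theorem 3.1(b). $\boxdot$

**Remark 4.1** All the lower bounds use (3) only for test sets. These are polytopes with the origin in their interior, so they meet the interiority assumptions of the algorithms in [4]. Moreover, the base points can be chosen arbitrarily close to any given point of $\mathcal M$. If $\mathcal M$ contains a pair with $zv=1$, Lemmas 2.1 and 2.2 then show that the bounds remain valid when (3) is required only for sets with $V(S,Q)$ in a fixed neighbourhood of the threshold $1$.

**Remark 4.2** The results concern the dimension and size of a single separable problem that reproduces the value of (1). They are not bounds on running time, and they do not cover reductions that preserve only the sign of $V-1$. When $de=0$, Theorems 3.1, 4.1 and 4.3 still apply, but we do not claim the lower bounds of Theorem 4.2.
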